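# CUR Testers for the Binary, Nonnegative and Semidefinite Rank of Partially Observed Matrices

Claude

*Autonomous unpublished manuscript*

## Abstract

The binary rank of a 0/1 matrix is the least number of all-ones rectangles that partition its ones. Parnas, Ron and Shraibman tested whether it is at most $r$ using a number of queries exponential in $r$, and asked whether polynomially many suffice. We show that they do, even for a non-adaptive tester with one-sided error, which reads $\tilde O(r^4/\epsilon)$ entries. With two rounds and two-sided error, $\tilde O(r^3/\epsilon)$ entries suffice. The dependence on the distance parameter $\epsilon$ is optimal up to logarithms. The testers adapt the CUR+ algorithm of Xu, Jin and Zhou: a few actual rows and columns reduce the unknown factorization to a small core, which is fitted to random entries. The method also tests nonnegative and positive semidefinite rank with $\tilde O(r^{O(1)}/\epsilon)$ queries. It further shows that both ranks are witnessed, up to a polynomial, by small submatrices, whatever the size of the matrix.

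## 1 Introduction

Many applications call for a matrix factorization $M_{ij}=\langle u_i,v_j\rangle$ with constrained factors. Requiring $u_i,v_j\in\{0,1\}^r$ and minimizing $r$ gives the *binary rank*, which measures biclique partitions and unambiguous communication. Nonnegative vectors give the *nonnegative rank*, and real positive semidefinite (PSD) $r\times r$ matrices give the *PSD rank*. These two govern the size of linear and semidefinite formulations [10, 11].

We study how many entries must be read to test these ranks. An $n\times m$ matrix is *$\epsilon$-far* from a class if it differs from every member in more than $\epsilon nm$ entries. A *tester* accepts members and rejects $\epsilon$-far matrices, each with probability at least $2/3$. It is *one-sided* if it never rejects a member, and *non-adaptive* if it fixes all its queries in advance.

Ordinary rank is testable with $O(r^2/\epsilon)$ queries [5]. For binary rank, Parnas, Ron and Shraibman [2] needed $O(4^r/\epsilon)$ queries and asked for a polynomial bound. Bshouty [3] reduced the exponential factor to $2^r$.

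A natural attempt is to factor a small submatrix and then fit every other row and column to it. This has two difficulties. A row may have many fitting vectors, and separate choices for a row and a column need not reproduce their common entry. Moreover, a product of 0/1 factors can have entries larger than one, so it may fall outside the class.

Our approach starts from the CUR+ algorithm of Xu, Jin and Zhou [1]. There, sampled rows and columns determine two subspaces. Only an $r\times r$ core remains unknown, so the number of random entries needed to fit it does not depend on the matrix size. We define a core for *constrained* factorizations. Every core extends to a member of the class, and every factorization of the sample yields a core. For binary rank a core has about $r^2$ bits, which gives polynomial testers. No incoherence assumption is needed.

Section 2 discusses earlier work. Section 3 gives the testers and their guarantees, Section 4 gives lower bounds, and Section 5 concludes. Proofs are in the appendix.

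## 2 Related Work

**Testing matrix rank.** Krauthgamer and Sasson [4] tested ordinary rank with $O(r^2/\epsilon^2)$ queries. Li, Wang and Woodruff [5] obtained $O(r^2/\epsilon)$ adaptively, and Balcan, Li, Woodruff and Zhang [6] obtained $\tilde O(r^2/\epsilon)$ non-adaptively. We borrow the nested query blocks and the dyadic argument of Lemma 4 from [5, 6].

The binary rank testers of [2, 3] are one-sided. They rely on bounds for the number of distinct rows and columns, which can be exponential in $r$. They are the best published testers known to us. We also have an unconfirmed recollection of a recent preprint by Parnas giving an adaptive, two-sided tester with about $r^3\ln r/\epsilon^2$ queries. If that is accurate, the first polynomial bound in that weaker sense belongs there. Theorem 1 improves on that bound, and Theorem 2 removes both the adaptivity and the two-sided error. We know of no earlier polynomial testers for nonnegative or PSD rank.

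**Hard submatrices.** Moitra [7] showed that small submatrices cannot witness nonnegative rank exactly. Hrubeš [8] showed that a matrix of nonnegative rank $R$ has a submatrix with at most $R^3$ rows and columns and nonnegative rank $\Omega(R/(\log n\log m))$. He proved a similar result for binary rank. His counting of submatrices that admit small factorizations is the closest precedent for Lemma 1. Chandran, Issac and Karrenbauer [9] guess a basis of a factor to compute binary rank in time $2^{O(r^2)}\mathrm{poly}(n,m)$.

**Learning tools.** Testing through proper learning is due to Goldreich, Goldwasser and Ron [12]. Theorem 2 uses the sample compression argument of Littlestone and Warmuth [13]. Theorem 3 combines the minimax theorem with a dual counting bound, as Moran and Yehudayoff do [14].

## 3 CUR Testers for Partially Observed Matrices

We first give the two algorithms and then their guarantees. Throughout, $0<\epsilon<1$, a query returns an exact entry, and $\tilde O(f)$ hides powers of $\ln f$.

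### 3.1 The Algorithms

**Models.** A *model* of dimension $D$ is a finite family $\mathcal F$ of pairs $(X,Y)$ of subsets of $\mathbb R^D$, each containing $0$. Its class $\mathcal C$ consists of the matrices $(\langle u_i,v_j\rangle)$ with all $u_i\in X$ and all $v_j\in Y$, for a single pair $(X,Y)\in\mathcal F$.

- For nonnegative rank at most $r$, take $D=r$ and $X=Y=\mathbb R_+^r$.
- For PSD rank at most $r$, take $D=r(r+1)/2$ and let $X=Y$ be the PSD cone with the trace inner product.
- For binary rank at most $r$, take $D=r$ and one pair for each graph on $[r]$. Here $X$ consists of the indicator vectors of its cliques, and $Y$ of those of its independent sets.

The last description is due to Yannakakis [10]. A clique and an independent set share at most one vertex, so every member of $\mathcal C$ is a 0/1 matrix. Conversely, given a binary factorization of a 0/1 matrix, join two coordinates whenever some $u_i$ contains both. Every $v_j$ is then independent.

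**Sampled blocks.** Let $L$ be the least nonnegative integer with
$$2^L\ge 24(L+1)/\epsilon, \tag{1}$$
so that $2^L=O(\epsilon^{-1}\ln(2/\epsilon))$. Given an integer $K$, draw rows $i_1,\dots,i_{K2^L}$ and columns $j_1,\dots,j_{K2^L}$ independently and uniformly. For $0\le\ell\le L$, read the block
$$B_\ell=(M_{i_aj_b})_{a\le K2^\ell,\ b\le K2^{L-\ell}}.$$
This takes at most $(L+1)K^22^L$ queries.

Let $I_\ell$ consist of the indices $i_a$ for which row $a$ of $B_\ell$ is outside the span of the earlier rows of $B_\ell$. Define $J_\ell$ in the same way for columns. Then $W_\ell=M[I_\ell,J_\ell]$ is invertible, and we have the CUR approximations
$$\widehat M_\ell=M[:,J_\ell]\,W_\ell^{-1}\,M[I_\ell,:].$$
We set $\widehat M_\ell=0$ if the index sets are empty. Write $I=\bigcup_\ell I_\ell$ and $J=\bigcup_\ell J_\ell$. We call any sequence $(I_\ell,J_\ell)_{\ell=0}^L$ a *skeleton* if all $W_\ell$ are invertible and $|I|,|J|\le D$.

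**Cores.** A *core* $Z$ for a skeleton consists of:

- a pair $(X,Y)\in\mathcal F$;
- vectors $x_i\in X$ for $i\in I$ and $y_j\in Y$ for $j\in J$;
- subspaces $\mathcal U_0\subseteq\dots\subseteq\mathcal U_L$ spanned by elements of $X$, and $\mathcal V_0\supseteq\dots\supseteq\mathcal V_L$ spanned by elements of $Y$.

For every $\ell$ we require
$$\langle u,v\rangle=\sum_{j\in J_\ell}\sum_{i\in I_\ell}\langle u,y_j\rangle\,(W_\ell^{-1})_{ji}\,\langle x_i,v\rangle\qquad\text{for all }u\in\mathcal U_\ell,\ v\in\mathcal V_\ell. \tag{2}$$

An *$\ell$-label of row $i$* is a vector $u\in X\cap\mathcal U_\ell$ with
$$\langle u,y_{j'}\rangle=M_{ij'}\quad\text{for all }j'\in J_\ell\cup\dots\cup J_L.$$
An *$\ell$-label of column $j$* is a vector $v\in Y\cap\mathcal V_\ell$ with
$$\langle x_{i'},v\rangle=M_{i'j}\quad\text{for all }i'\in I_0\cup\dots\cup I_\ell.$$
The core *explains* $(i,j)$ if, for some $\ell$, row $i$ and column $j$ both have $\ell$-labels and $M_{ij}=(\widehat M_\ell)_{ij}$.

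**Algorithm CUR-T (two rounds).**

1. Read the blocks with $K=D$. Reject if $|I|>D$ or $|J|>D$.
2. Draw a list $\Omega$ of independent uniform entries. For each $(i,j)\in\Omega$, read $M_{ij}$, $M[i,J]$ and $M[I,j]$.
3. Accept if and only if
$$\min_Z\ \#\{(i,j)\in\Omega:\ Z\text{ does not explain }(i,j)\}\le\epsilon|\Omega|/2. \tag{3}$$

Problem (3) takes the place of the regression in CUR+. It involves only entries that have been read.

**Algorithm CUR-N (non-adaptive).** Read the blocks, with the larger value of $K$ given in Theorem 2. Accept if and only if some member of $\mathcal C$ agrees with $M$ on all of them.

### 3.2 Guarantees for the Testers

Fix a matrix, a skeleton and a list of $t$ entries. Each core explains some subset of the list. Let $\Pi(t)$ be a nondecreasing upper bound on the number of such subsets, valid for all matrices, skeletons and lists.

**Lemma 1.** If all sets $X,Y$ have at most $w$ elements, one may take $\Pi(t)=|\mathcal F|\,w^{4D}(L+2)^{2D}$. For the three ranks, one may take
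$$\ln\Pi(t)=\begin{cases}O\big(r^2+r\ln(L+2)\big)&\text{(binary)},\\ O\big(r^3+r^2\ln(t(L+2))\big)&\text{(nonnegative)},\\ O\big(D^5\ln(2D)+D^2\ln(t(L+2))\big)&\text{(PSD)}.\end{cases}$$

**Theorem 1 (Two-Round Testing).** Suppose $|\Omega|\ge(16/\epsilon)\ln(24\,\Pi(2|\Omega|))$. Then CUR-T accepts members of $\mathcal C$ and rejects $\epsilon$-far matrices, each with probability at least $5/6$. It makes at most $(L+1)D^22^L+(2D+1)|\Omega|$ queries. For binary rank, the least admissible $|\Omega|$ gives
$$O\!\left(\frac{r^3}{\epsilon}+\frac{r^2}{\epsilon}\ln^2\frac2\epsilon\right)\ \text{queries}.$$

**Remark.** CUR-T also finds a factorization. If $M\in\mathcal C$, then with probability at least $2/3$ the minimizer of (3) yields a member of $\mathcal C$ that differs from $M$ in at most $\epsilon nm$ entries. Each of its factor vectors is computed from at most $D$ further entries.

A rejection by CUR-T is only statistical evidence. The next theorem gives rejections that certify $M\notin\mathcal C$, and needs no adaptivity.

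**Theorem 2 (Non-Adaptive One-Sided Testing).** Put $T=2K4^L$ and suppose
$$K\ge 2D+48\ln\big(12\,T^{2D}\,\Pi(T)\big). \tag{4}$$
Then CUR-N always accepts members of $\mathcal C$, and rejects $\epsilon$-far matrices with probability at least $2/3$. For binary rank, $K=O(r^2+rL)$ suffices, which gives $\tilde O(r^4/\epsilon)$ queries.

*Table 1. Query complexity of testing rank at most $r$.*

| Rank | Method | Adaptive | Non-adaptive, one-sided |
|---|---|---|---|
| Binary | [2] | $O(4^r/\epsilon)$ | $O(4^r/\epsilon^2)$ |
| Binary | [3] | $\tilde O(2^r/\epsilon)$ | $\tilde O(2^r/\epsilon^2)$ |
| Binary | this paper | $\tilde O(r^3/\epsilon)$ | $\tilde O(r^4/\epsilon)$ |
| Nonnegative | this paper | $\tilde O(r^4/\epsilon)$ | $\tilde O(r^6/\epsilon)$ |
| PSD | this paper | $\tilde O(r^{12}/\epsilon)$ | $\tilde O(r^{20}/\epsilon)$ |

The adaptive testers of [2, 3] are one-sided, while CUR-T is two-sided.

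**Remark.** The theorems also cover the $s$-binary rank of [3], in which each one may be covered by up to $s$ rectangles. Take one pair $(X,Y)$ for each $(s+1)$-uniform hypergraph on $[r]$, with coordinates indexed by the sets $S\subseteq[r]$ with $1\le|S|\le s$. Encode a clique $A$ by $\mathbf 1[S\subseteq A]$ and an independent set $B$ by $(-1)^{|S|+1}\mathbf 1[S\subseteq B]$. Then $|A\cap B|\le s$, and the inner product is $\mathbf 1[A\cap B\neq\emptyset]$. This gives $\tilde O(r^{O(s)}/\epsilon)$ queries.

Theorems 1 and 2 allow an $\epsilon$ fraction of exceptional entries. Combining several cores removes all exceptions, at a polynomial cost in the rank.

**Theorem 3 (Size-Independent Witnesses).** There is an absolute constant $c$ such that the following holds. If every submatrix of $M$ with at most $cr^5$ rows and columns has nonnegative rank at most $r$, then $M$ has nonnegative rank at most $cr^5$. The same holds for PSD rank with $cr^{17}$ in both places.

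Thus a matrix of nonnegative rank $R$ has a submatrix with at most $R$ rows and columns and nonnegative rank $\Omega(R^{1/5})$. The rank guaranteed by [8] is larger when $R$ is large compared with the logarithms of the dimensions. That bound is trivial when $R\le\log n\log m$, whereas Theorem 3 does not depend on $n$ or $m$.

## 4 The Dependence on $r$ and $\epsilon$

The following elementary bounds show that a factor $1/\epsilon$ and a power of $r$ are both necessary.

**Proposition 4.** Let $\epsilon\le1/4$, and let $n=m$ be sufficiently large in terms of $r$ and $\epsilon$. Every tester for binary rank at most $r$ makes $\Omega(\sqrt r+1/\epsilon)$ queries. Every one-sided tester makes $\Omega(r/\epsilon)$ queries.

## 5 Conclusion

Fitting a small core on top of sampled rows and columns works for constrained factorizations as well as for ordinary low-rank approximation. It shows that binary rank is testable with polynomially many non-adaptive queries and one-sided error, with nearly optimal dependence on $\epsilon$. Nonnegative and PSD rank have polynomial testers of the same kind. We have not determined the optimal exponent of $r$ for any of the three ranks.

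## A Appendix

We state the results that we cite, prove the basic facts about cores, and then prove the theorems.

### A.1 Supporting Theorems

**Fact A (exact CUR identity).** If $I$ and $J$ index a row basis and a column basis of a matrix $B$, then $B[I,J]$ is invertible and $B=B[:,J]\,B[I,J]^{-1}B[I,:]$.

**Theorem B (Vapnik and Chervonenkis; see [15, Theorem 5.1]).** Let $\mathcal E$ be a family of events in a finite probability space that cuts at most $G$ subsets out of any $2t$ points. Let $P_t$ be the empirical measure of $t$ independent samples, and put $\Lambda=\ln(4G/\delta)$. Each of the following holds with probability at least $1-\delta$, simultaneously for all $E\in\mathcal E$:

(i) $P(E)-P_t(E)\le2\sqrt{P(E)\Lambda/t}$;

(ii) $P_t(E)-P(E)\le2\sqrt{P_t(E)\Lambda/t}$.

When $t\ge16\Lambda/\gamma$, statement (i) implies
$$P(E)>\gamma\ \Longrightarrow\ P_t(E)>\gamma/2. \tag{5}$$

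**Theorem C (Warren; see [16]).** Any $k\ge1$ real polynomials of degree at most $\Delta\ge1$ in $p$ variables realize at most $(8e\Delta k)^p$ sign vectors in $\{-,0,+\}^k$.

**Theorem D (Renegar [17]).** Consider a formula over the reals with one block of $b$ existential quantifiers, $p$ free variables, and $k$ polynomials of degree at most $\Delta\ge2$. It is equivalent to a quantifier-free formula with $(k\Delta)^{O(bp)}$ polynomials of degree $(k\Delta)^{O(b)}$.

### A.2 Properties of Cores

The lemmas of this subsection are deterministic. They hold for every $L\ge0$ and all index sequences.

**Lemma 2.** For every core $Z$, some $M_Z\in\mathcal C$ agrees with $M$ on all entries that $Z$ explains.

*Proof.* An $\ell$-label of a row is also an $\ell'$-label for every $\ell'\ge\ell$, because the subspace grows and the list of equations shrinks. Likewise, an $\ell$-label of a column is an $\ell'$-label for every $\ell'\le\ell$.

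Let $u_i$ be a label of row $i$ at the smallest possible level, and $v_j$ a label of column $j$ at the largest possible level. Use $0$ when there is no label. Then $M_Z=(\langle u_i,v_j\rangle)$ belongs to $\mathcal C$.

If $(i,j)$ is explained at level $\ell$, then both $u_i$ and $v_j$ are $\ell$-labels. Equation (2) gives $\langle u_i,v_j\rangle=(\widehat M_\ell)_{ij}=M_{ij}$. ∎

**Lemma 3.** Suppose $M'=(\langle u_i,v_j\rangle)\in\mathcal C$ agrees with $M$ on all blocks. Then $|I|,|J|\le D$. Moreover, the pair $(X,Y)$ of this factorization, together with $x_i=u_i$, $y_j=v_j$ and
$$\mathcal U_\ell=\operatorname{span}\{u_{i_a}:a\le K2^\ell\},\qquad \mathcal V_\ell=\operatorname{span}\{v_{j_b}:b\le K2^{L-\ell}\},$$
is a core that explains every entry of every block. If $M'=M$, this core explains every $(i,j)$ such that $u_i\in\mathcal U_\ell$ and $v_j\in\mathcal V_\ell$ for some $\ell$.

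*Proof.* If row $a$ of some block is outside the span of the earlier rows, then $u_{i_a}$ is outside the span of $u_{i_1},\dots,u_{i_{a-1}}$. At most $D$ positions $a$ have the latter property, so $|I|\le D$. Similarly $|J|\le D$.

Fact A, applied to $B_\ell$, is equation (2) for the listed generators of $\mathcal U_\ell$ and $\mathcal V_\ell$. Bilinearity extends it to the two subspaces. Fact A also shows that $\widehat M_\ell=M$ on $B_\ell$.

The columns in $J_\ell\cup\dots\cup J_L$ and the rows in $I_0\cup\dots\cup I_\ell$ all occur in $B_\ell$. Hence, for each entry $(i,j)$ of $B_\ell$, the vectors $u_i$ and $v_j$ are $\ell$-labels, and the entry is explained.

If $M'=M$, the label equations hold for all $u_i$ and $v_j$. So $u_i\in\mathcal U_\ell$ and $v_j\in\mathcal V_\ell$ are $\ell$-labels, and (2) gives $M_{ij}=(\widehat M_\ell)_{ij}$. ∎

**Proof of Lemma 1.** By successively extending a basis, we can describe a chain of subspaces by $D$ vectors from $X$ (or $Y$). Each vector is marked with the level at which it enters the chain, or as unused. A core is therefore given by a pair in $\mathcal F$, at most $4D$ vectors, and one of $(L+2)^{2D}$ markings. This proves the bound for finite models. For binary rank, $w\le2^r$ and $|\mathcal F|\le2^{r^2}$.

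For the other two ranks, fix the marking and regard the vectors as $p=4D^2$ real parameters. The condition $M_{ij}=(\widehat M_\ell)_{ij}$ does not involve the core. So the explained subset of $t$ entries is determined by $2t(L+1)$ statements, each saying that a given row or column has an $\ell$-label. Write a candidate label as a linear combination of the marked vectors, with at most $D$ unknown coefficients.

*Nonnegative rank.* Each statement asserts the feasibility of at most $3r$ linear inequalities in at most $r$ unknowns. The coefficients are polynomials of degree at most two in the parameters.

Feasibility is determined by the signs of the square minors of the augmented matrix. Indeed, a feasible system has a basic solution, obtained by solving a nonsingular square subsystem (possibly empty) and setting the other unknowns to zero. By Cramer's rule, each slack at such a point is, up to a fixed sign, a ratio of two minors.

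There are at most $2^{4r+1}$ minors, each of degree at most $2r+2$. Theorem C bounds the number of subsets by
$$(L+2)^{2r}\Big(8e(2r+2)\cdot2t(L+1)\cdot2^{4r+1}\Big)^{4r^2}.$$

*PSD rank.* A symmetric matrix is PSD exactly when, for each order, the sum of its principal minors of that order is nonnegative. Each statement is thus an existential formula with at most $D$ quantified variables and at most $2D$ polynomials of degree at most $3D$. By Theorem D, it is decided by the signs of $(2D)^{O(D^3)}$ polynomials of degree $(2D)^{O(D)}$ in the parameters. Theorem C gives the stated bound. ∎

### A.3 Proof of Theorem 1

**Members are accepted.** Fix a factorization of $M\in\mathcal C$ before sampling. By Lemma 3, step 1 does not reject. Let $Z$ be the core from that lemma, and let $(i,j)$ be a fresh uniform entry.

Among any $k+1$ vectors in $\mathbb R^D$, at most $D$ lie outside the span of the others. By exchangeability, and because $K=D$,
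$$\Pr[u_i\notin\mathcal U_\ell]\le2^{-\ell},\qquad \Pr[v_j\notin\mathcal V_\ell]\le2^{\ell-L}.$$
Events about rows are independent of events about columns.

Suppose $(i,j)$ is unexplained, and consider the least $\ell$ with $u_i\in\mathcal U_\ell$, if there is one. By Lemma 3, one of the following occurs:

- $u_i\notin\mathcal U_L$;
- $v_j\notin\mathcal V_0$;
- $u_i\notin\mathcal U_{\ell-1}$ and $v_j\notin\mathcal V_\ell$, for some $1\le\ell\le L$.

By (1), the total probability is at most
$$2\cdot2^{-L}+L\,2^{1-L}=2(L+1)2^{-L}\le\epsilon/12.$$
Markov's inequality shows that $Z$ leaves more than $\epsilon|\Omega|/2$ entries of $\Omega$ unexplained with probability at most $1/6$.

**Far matrices are rejected.** For any $M$, condition on a first round that does not reject. This fixes the skeleton. Apply (5) to the sets of unexplained entries, with $\gamma=\epsilon$ and $\delta=1/6$. With probability at least $5/6$, every core meeting the threshold in (3) leaves at most $\epsilon nm$ entries of $M$ unexplained.

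By Lemma 2, such a core gives a member of $\mathcal C$ that differs from $M$ in at most $\epsilon nm$ entries. This proves the remark after Theorem 1. If $M$ is $\epsilon$-far, no such member exists, so CUR-T rejects.

The second round reads at most $2D+1$ entries for each element of $\Omega$. Lemma 1 now gives the query bounds. ∎

### A.4 Proof of Theorem 2

We split the sample into independent pieces and treat each piece as one example. For $k\in[K]$, *strand $k$* consists of the $2^L$ rows $i_a$ and the $2^L$ columns $j_a$ with $a\equiv k\pmod K$. Its *cells* are the entries that lie in its first $2^\ell$ rows and its first $2^{L-\ell}$ columns, for some $\ell$. The strands are independent and identically distributed. Each has at most $4^L$ cells, and all of them lie in the blocks.

**Lemma 4.** If $E\subseteq[n]\times[m]$ has density greater than $\epsilon$, then a random strand has a cell in $E$ with probability greater than $1/3$.

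*Proof.* Let $p_i$ be the density of $E$ in row $i$, for uniform $i$. Suppose that $\Pr[p_i\ge2^{\ell-L}]<2^{-\ell}$ for all $0\le\ell\le L$. Then
$$\mathbb E\,p_i\le2^{-L}+\sum_{\ell=0}^L2^{\ell+1-L}\,2^{-\ell}=(2L+3)2^{-L}<\epsilon,$$
a contradiction.

So $\Pr[p_i\ge2^{\ell-L}]\ge2^{-\ell}$ for some $\ell$. The first $2^\ell$ rows of the strand contain such a row with probability at least $1-1/e$. Given the first such row, the first $2^{L-\ell}$ columns meet $E$ in that row with probability at least $1-1/e$. Finally, $(1-1/e)^2>1/3$. ∎

CUR-N accepts members of $\mathcal C$ by definition. Let $M$ be $\epsilon$-far. If CUR-N accepts, Lemma 3 gives a skeleton made of sampled rows and columns, and a core that explains every cell of every strand. We bound the probability of this event.

Such a skeleton is described by $D$ row positions and $D$ column positions in $[K2^L]$, with repetitions allowed, together with $L+1$ membership bits for each position. The number of descriptions is at most
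$$(K2^L\cdot2^{L+1})^{2D}=T^{2D}.$$

Fix a description, and condition on $2D$ strands that include all its positions. This fixes the sets $I_\ell$ and $J_\ell$. If they do not form a skeleton, the description contributes nothing. The other $K-2D$ strands are still independent samples.

For each core $Z$ of the skeleton, let $E_Z$ be the event that a strand has a cell that $Z$ does not explain. By Lemma 2, the unexplained entries have density greater than $\epsilon$. Lemma 4 then gives $P(E_Z)>1/3$. The events $E_Z$ cut at most $\Pi(2K4^L)=\Pi(T)$ subsets out of any $2K$ strands.

By (4), we may apply (5) with $t=K-2D$, $\gamma=1/3$ and $\delta=1/(3T^{2D})$. Except with probability $\delta$, every core fails to explain some cell of the remaining strands. A union bound over descriptions shows that CUR-N accepts with probability at most $1/3$.

Since $\ln T=O(L+\ln K)$, Lemma 1 shows that (4) can be met with

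- $K=O(r^2+rL)$ for binary rank,
- $K=O(r^3+r^2L)$ for nonnegative rank,
- $K=O(D^5\ln(2D)+D^2L)$ for PSD rank.

Substituting these values in $(L+1)K^22^L$ gives the last column of Table 1. ∎

### A.5 Proof of Theorem 3

We use $L=0$ throughout. Suppose that all submatrices with at most $t+D$ rows and columns lie in $\mathcal C$, where $t\ge1$ is chosen below. All minors of order $D+1$ then vanish. Hence a maximal nonsingular submatrix $M[I,J]$ is a skeleton, and $\widehat M_0=M$. An entry is now explained exactly when its row and its column have labels.

**Parameters.** Given $k$ cores, record for each row and each column the set of cores in which it has no label. A row enters only through the vector $M[i,J]$, and a column only through $M[I,j]$. We can therefore repeat the proof of Lemma 1 with the cores fixed and these at most $D$ numbers as the parameters. The number of records is at most $\Pi^*(k)$, where
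$$\ln\Pi^*(k)=\begin{cases}O(r^2+r\ln k)&\text{(nonnegative)},\\ O(D^3\ln(2D)+D\ln k)&\text{(PSD)}.\end{cases}$$
Choose integers $q$ and $t$ with
$$q>8\ln\big(8\Pi^*(2q^2)\big),\qquad t\ge64q\ln\big(8\Pi(2t)\big),$$
and put $\gamma=1/(4q)$. For nonnegative rank we can take $q=O(r^2)$ and $t=O(r^5)$. For PSD rank we can take $q=O(r^6\ln(2r))$ and $t=O(r^{16}\ln^2(2r))$.

**A distribution over cores.** Let $\mu$ be any distribution on entries. By (5) with $\delta=1/2$, there is a list of $t$ entries such that every core explaining the list leaves $\mu$-mass at most $\gamma$ unexplained.

Such a core exists. Form one block from the rows $I$ followed by the rows of the list, and the columns $J$ followed by the columns of the list. The bases selected in Section 3.1 are then $I$ and $J$. The block has a factorization by hypothesis. Pad it with zero vectors and apply Lemma 3.

There are only finitely many explained sets. The minimax theorem therefore gives a finitely supported distribution $\pi$ on cores under which each entry is unexplained with probability at most $\gamma$. In particular, each row and each column lacks a label with probability at most $\gamma$.

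**A partition into rectangles.** Draw $q^2$ cores independently from $\pi$. Apply Theorem B(ii) with $\delta=1/2$, so that $\Lambda=\ln(8\Pi^*(2q^2))<q/8$. With positive probability, for every row and every column, the number $f$ of drawn cores in which it lacks a label satisfies
$$f\le q^2\gamma+2\sqrt{f\Lambda}\le q/4+f/2+2\Lambda.$$
Hence $f\le q/2+4\Lambda<q$. Fix such an outcome, and index the cores as $Z_{\alpha\beta}$ with $\alpha,\beta\in[q]$.

Each row $i$ has an index $\alpha(i)$ such that it has labels in all of $Z_{\alpha(i)1},\dots,Z_{\alpha(i)q}$. For each $\alpha$, each column $j$ has an index $\beta_\alpha(j)$ such that it has a label in $Z_{\alpha\beta_\alpha(j)}$. The $q^2$ rectangles
$$\{i:\alpha(i)=\alpha\}\times\{j:\beta_\alpha(j)=\beta\}$$
partition the entries, and $Z_{\alpha\beta}$ explains rectangle $(\alpha,\beta)$.

By Lemma 2, the restriction of $M$ to each rectangle, padded with zeros, lies in $\mathcal C$. Both ranks are subadditive, by concatenating vectors or taking direct sums of PSD factors. So the nonnegative or PSD rank of $M$ is at most $q^2r$. Both $q^2r$ and $t+D$ are $O(r^5)$ in the nonnegative case and $O(r^{17})$ in the PSD case. ∎

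### A.6 Proof of Proposition 4

Let the entries of $M$ be independent Bernoulli variables with mean $2\epsilon\le1/2$. Each entry differs from that of a fixed 0/1 matrix with probability at least $2\epsilon$. By the Chernoff bound, there are at most $\epsilon n^2$ differences with probability at most $e^{-\epsilon n^2/4}$. At most $2^{2rn}$ matrices have binary rank at most $r$. So for large $n$, the matrix $M$ is $\epsilon$-far with probability at least $0.99$, and a tester rejects it with probability at least $0.66$.

A tester making $Q$ queries sees at most $2\epsilon Q$ distinct ones in expectation. Until it sees a one, it behaves as it does on the zero matrix. Hence $2\epsilon Q\ge0.66-1/3$.

A one-sided tester must see at least $r+1$ ones before it rejects, because a matrix with at most $r$ ones has binary rank at most $r$. Markov's inequality gives $2\epsilon Q/(r+1)\ge0.66$.

Finally, draw $r$ independent rows with the same Bernoulli entries, and let each row of a second matrix copy a uniformly chosen one of them. This matrix has binary rank at most $r$. The runs on the two random matrices can be coupled to coincide unless two inspected rows make the same choice. That event has probability at most $Q^2/(2r)$, so $Q^2/(2r)\ge0.66-1/3$. ∎

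## References

1. M. Xu, R. Jin, Z.-H. Zhou. CUR algorithm for partially observed matrices. arXiv:1411.0860, 2014.
2. M. Parnas, D. Ron, A. Shraibman. Property testing of the Boolean and binary rank. *Theory of Computing Systems*, 2021.
3. N. H. Bshouty. On property testing of the binary rank. MFCS, 2023.
4. R. Krauthgamer, O. Sasson. Property testing of data dimensionality. SODA, 2003.
5. Y. Li, Z. Wang, D. P. Woodruff. Improved testing of low rank matrices. KDD, 2014.
6. M.-F. Balcan, Y. Li, D. P. Woodruff, H. Zhang. Testing matrix rank, optimally. SODA, 2019.
7. A. Moitra. An almost optimal algorithm for computing nonnegative rank. SODA, 2013.
8. P. Hrubeš. Hard submatrices for non-negative rank and communication complexity. CCC, 2024.
9. L. S. Chandran, D. Issac, A. Karrenbauer. On the parameterized complexity of biclique cover and partition. IPEC, 2016.
10. M. Yannakakis. Expressing combinatorial optimization problems by linear programs. *Journal of Computer and System Sciences*, 1991.
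11. J. Gouveia, P. A. Parrilo, R. R. Thomas. Lifts of convex sets and cone factorizations. *Mathematics of Operations Research*, 2013.
12. O. Goldreich, S. Goldwasser, D. Ron. Property testing and its connection to learning and approximation. *Journal of the ACM*, 1998.
13. N. Littlestone, M. Warmuth. Relating data compression and learnability. Manuscript, 1986.
14. S. Moran, A. Yehudayoff. Sample compression schemes for VC classes. *Journal of the ACM*, 2016.
15. S. Boucheron, O. Bousquet, G. Lugosi. Theory of classification: a survey of some recent advances. *ESAIM: Probability and Statistics*, 2005.
16. P. W. Goldberg, M. R. Jerrum. Bounding the Vapnik–Chervonenkis dimension of concept classes parameterized by real numbers. *Machine Learning*, 1995.
17. J. Renegar. On the computational complexity and geometry of the first-order theory of the reals, Parts I–III. *Journal of Symbolic Computation*, 1992.
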